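# Estimating the order of a fractional diffusion from exit times in an unknown medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent exit times of a symmetric time-fractional diffusion from a bounded domain of $\mathbb R^d$. The order $\alpha\in(0,1)$, the domain, the coefficients and the initial density are unknown, subject to known a priori bounds wide enough to admit a cube. We prove that the minimax rate for $\alpha$ is $n^{-1/2}$ if $d=1$, and $n^{-1/2}(\log n)^{1-\alpha/2-1/d}$ if $d\ge2$. When the spectrum is only known to lie above a given positive number, the rate is $n^{-1/2}(\log n)^{1-\alpha/2}$. In this larger model we find the exact efficiency bound and an asymptotically normal estimator attaining it, both for $\alpha$ and for the fractional derivative $F^{(\alpha)}(x)$ of the distribution function.

## 1 Introduction

Fractional derivatives reached applied probability as a description of trapping. When the waiting times of a random walk have a power tail with infinite mean, the limiting equation contains a time derivative of some order $\alpha\in(0,1)$ ([16], [18]). With such models in view, Borla and Protopopescu [2] extended the finite difference estimator of Maltz [15] to the derivative $F^{(\alpha)}$ of a distribution function. In their work the order is given. In an experiment it is usually the quantity to be measured, and the medium in which the particles move is unknown as well.

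The recovery of the order has mostly been treated as a deterministic inverse problem: identification from small or large times ([6], [19]), uniqueness in an unknown medium ([10], [22]), Hölder stability with an unknown temporal source factor ([1]), and stability when the diffusion coefficient is known near the boundary ([7]). These works observe the solution of the equation rather than a sample.

On the statistical side there are parametric estimators for a single Mittag-Leffler law ([3]) and tail regressions for first passage times ([14]). The order is also a tail index, but the leading term of the tail and the size of its remainder only allow the rate $n^{-1/3}$ ([5]). The closest results we know are Ishwaran's on Weibull mixtures, whose shape parameter cannot in general be estimated at the parametric rate ([8], [9]). We know of no earlier minimax rate for the order in an unknown medium.

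In this paper we find that rate for symmetric diffusions, under the a priori bounds of Definition 1. It is parametric in dimension one and in no other dimension (Theorems 3 and 5). It yields a sharp stability estimate for the order (Corollary 1). When the spectrum is only known to lie in $[a,\infty)$, with $a>0$ given, the optimal mean square error is asymptotic to

$$v_n=\frac{1}{n\,a\,m\,\Gamma(1-\alpha)}\left(\frac{\alpha\log n}{\pi(2-\alpha)}\right)^{2-\alpha},\tag{1}$$

where $m$ is the mean exit time of the underlying ordinary diffusion (Theorems 4 and 6). In the same model we then solve the estimation problem of [2] for an unknown order (Theorem 7).

Two of the tools are classical. Blaschke products are used to cancel a discrete spectrum, as in the Müntz–Szász theorem and the moment method of control theory ([4]). The spectrum that is not cancelled is damped by an analytic factor, as in Carleman's continuation formula.

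## 2 Semiparametric estimators of the order

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $A$ a symmetric, bounded, uniformly elliptic matrix field, and $u_0\in L^2(\Omega)$ a probability density. The density of the particles still inside $\Omega$ solves the Caputo equation

$$\partial_t^\alpha u=\operatorname{div}(A\nabla u),\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0.\tag{2}$$

If $(\lambda_j,e_j)$ are the orthonormal Dirichlet eigenpairs, the exit time satisfies $P(X>t)=\sum c_jE_\alpha(-\lambda_jt^\alpha)$ with $c_j=\langle u_0,e_j\rangle\langle e_j,1\rangle$ (see [16]). Its density is therefore

$$f_{\alpha,\mu}=\int p_{\alpha,\lambda}\,\mu(d\lambda),\qquad p_{\alpha,\lambda}(t)=\lambda t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha),$$

with $\mu=\sum c_j\delta_{\lambda_j}$. The Mittag-Leffler density $p_{\alpha,\lambda}$ has Laplace transform $\lambda/(\lambda+s^\alpha)$, and its distribution function solves $F^{(\alpha)}=\lambda(1-F)$. We put $m=\int\lambda^{-1}d\mu$.

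**Definition 1.** $\Theta_\infty(a,K)$ is the set of pairs $(\alpha,\mu)$ such that:

- $1/K\le\alpha\le1-1/K$;
- $\mu$ is a real measure on $[a,\infty)$ of mass one and total variation at most $K$;
- $m\ge1/K$ and $f_{\alpha,\mu}\ge0$.

For an integer $d\ge1$, $\Theta_d(a,K)$ is the subset where $\mu$ is carried by some sequence with $\lambda_j\ge aj^{2/d}$, $j\ge1$.

Restrict $\alpha$ to a compact subset of $(0,1)$, bound $|\Omega|$ and $\|u_0\|_2$ above, and bound the ellipticity and $m$ below. The Li–Yau inequality $\lambda_j(-\Delta)\ge c_d(j/|\Omega|)^{2/d}$ ([13]) and Cauchy–Schwarz then place all the models (2) in one class $\Theta_d(a,K)$. The eigenvalues are not assumed known.

We observe a sample $X_1,\dots,X_n$ from $f=f_{\alpha,\mu}$, with distribution function $F$. Throughout,

$$\gamma=2-\alpha,\qquad \kappa(\alpha)=(\gamma-2/d)_+,\qquad R=\pi^{-1}\log n,\qquad \Lambda(x)=\min(x,1/x).$$

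Powers are principal, $n$ is large, and $c,C$ are positive constants. In Sections 2 to 5 the estimates are uniform over the class considered.

We recall two known identities. For $0<\beta<1$ and $0<\alpha\le1$ (see [11], [12]),

$$p_{\alpha\beta,\lambda}=\int_0^\infty p_{\alpha,x}\,\ell_\beta(\lambda,x)\,dx,\qquad 
\ell_\beta(\lambda,x)=\frac{\pi^{-1}\sin(\pi\beta)\,\lambda x^{\beta-1}}{(\lambda-x^\beta)^2+2\lambda x^\beta(1+\cos\pi\beta)}.\tag{3}$$

This is the Stieltjes inversion of $\lambda/(\lambda+z^\beta)$, and $\ell_\beta(\lambda,\cdot)$ is a probability density. It shows that the order cannot be identified if $\mu$ is unrestricted. Next, for $0<\operatorname{Re}\zeta<2$ (see [17]),

$$\int_0^\infty p_{\alpha,\lambda}(t)\,t^{\alpha(1-\zeta)}dt=\lambda^{\zeta-1}\frac{\Gamma(2-\zeta)\Gamma(\zeta)}{\Gamma(1-\alpha+\alpha\zeta)}.\tag{4}$$

We also need complex values of $\lambda$.

**Lemma 1.** *Uniformly for $\alpha$ in compact subsets of $(0,1)$, if $0<\varepsilon\le1$ and $|\arg\lambda|\le\pi\gamma/2-\varepsilon$, then*

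$$|t\,p_{\alpha,\lambda}(t)|\le C\varepsilon^{-3}\Lambda(|\lambda|t^\alpha).\tag{5}$$

*Moreover, on $\Theta_\infty(a,K)$,*

$$f(t)\le Ct^{-1-\alpha},\qquad f(t)=\frac{m\alpha\,t^{-1-\alpha}}{\Gamma(1-\alpha)}+O(t^{-1-2\alpha}).\tag{6}$$

*Proof.* By Laplace inversion and analytic continuation in $\lambda$, we have $p_{\alpha,\lambda}(t)=\frac1{2\pi i}\int e^{st}\frac{\lambda}{\lambda+s^\alpha}ds$ along the rays $\arg s=\pm(\pi+\varepsilon)/2$. On these rays

$$|e^{st}|\le e^{-c\varepsilon|s|t},\qquad|\lambda+s^\alpha|\ge c\varepsilon(|\lambda|+|s|^\alpha).$$

This gives the bound $C\varepsilon^{-2}|\lambda|t^{\alpha-1}$. A constant contributes nothing to the integral, so the fraction can be replaced by $-s^\alpha/(\lambda+s^\alpha)$. This gives the bound $C\varepsilon^{-3}|\lambda|^{-1}t^{-1-\alpha}$, and (5) follows.

For (6), write the fraction as $1-s^\alpha/\lambda+s^{2\alpha}/(\lambda(\lambda+s^\alpha))$. Use Hankel's formula for the second term, bound the third as above, and integrate against $\mu$. ∎

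By (5), formula (4) extends to $|\arg\lambda|<\pi\gamma/2$. The characteristic function of $X$ is $Ee^{i\omega X}=\varphi((-i\omega)^\alpha)$, where $\varphi(z)=\int\lambda(\lambda+z)^{-1}d\mu$. We have $\varphi(0)=1$ and $\varphi'(0)=-m$, and $\varphi',\varphi''$ are bounded on $\operatorname{Re}z\ge0$.

Both estimators start from a standard tail estimate. Let $Y_1\ge Y_2\ge\dots$ be the first $n_0=\lfloor n/\log n\rfloor$ observations in decreasing order. Put $l=\lceil n^{2/3}\rceil$ and $\tilde\alpha=\log2/\log(Y_l/Y_{2l})$.

By Chernoff's bound, outside an event of probability $e^{-n^c}$ we have $1-F(Y_j)=(j/n_0)(1+O(n^{-0.31}))$ for $j=l,2l$. Then (6) gives

$$|\tilde\alpha-\alpha|\le n^{-0.3}.\tag{7}$$

Our estimators of $\alpha$ are truncated to $[0,1]$ and set to $1/2$ when undefined, so events of probability $e^{-n^c}$ are negligible. We therefore work conditionally on the first $n_0$ observations and assume (7). Let $F_n$ be the empirical distribution function of the remaining $n-n_0\sim n$ observations.

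**Definition 2.** A *weight* is a function on the imaginary axis with $g(-iu)=\overline{g(iu)}$ and $|g(iu)|\le C(1+|u|)^{-7}$. Given a weight, a scale $\sigma>0$ and a trial order $b$, define the bounded real function

$$\psi_b(t)=\int_{\mathbb R}\Big[\exp\big(i\sigma t\operatorname{sgn}(u)|u|^{(2-b)/b}\big)-1\Big]g(iu)\,du.$$

Put $M(b)=\int\psi_b\,dF$, $M_n(b)=\int\psi_b\,dF_n$ and $h=\sigma^\alpha$.

The number $h$ is the smoothing parameter. By (6), it is of the order of the proportion of observations larger than $1/\sigma$.

**Definition 3 (finite $d$).** Fix a small $h_*>0$ and define $\sigma$ by $\sigma^{\tilde\alpha}=h_*(\log n)^{-\kappa(\tilde\alpha)}$. Let

$$\rho(F,F')=\int_0^\infty\Big|\int e^{i\sigma\omega t}d(F-F')(t)\Big|\min\big(\omega^{1/(2K)},\omega^{-2\tilde\alpha}\big)\frac{d\omega}{\omega}.$$

Fix a countable subset of $\Theta_d(a,K)$ that is dense for the metric $|\alpha-\alpha'|+\|f_{\alpha,\mu}-f_{\alpha',\mu'}\|_1$. Among its elements with $|\alpha'-\tilde\alpha|\le2n^{-0.3}$, take the first that minimizes $\rho(F_n,F_{\alpha',\mu'})$ to within $1/n$. Its order is the estimator $\hat\alpha_d$.

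**Definition 4 ($d=\infty$).** For a real $k\in C_c^\infty(1,\infty)$, put

$$g_\infty(w)=\int e^{-rw}k(r)\,dr,\qquad g_n(w)=g_\infty\big(R\arcsin(w/R)\big)(1+w/R)^{-7}.$$

Use the weight $g_n$ and the scale given by $\sigma^{\tilde\alpha}=a(1-1/R)R^{\tilde\alpha-2}$. With $\delta=n^{-1/4}$, set

$$\hat\alpha_\infty=\tilde\alpha-\frac{\delta\,M_n(\tilde\alpha)}{M_n(\tilde\alpha+\delta)-M_n(\tilde\alpha)}.$$

By (7), this scale satisfies $hR^\gamma\le a$ and $hR^\gamma\to a$. We write $\hat k(\zeta)=\int k(r)r^{-\gamma\zeta-1}dr$.

Section 3 computes the mean of $M_n$ and Section 4 its variance. Section 5 derives the risk of the two estimators, and Section 6 proves the matching lower bounds. Section 7 returns to the fractional derivative.

## 3 Asymptotic bias

We want $M$ to be almost zero at the true order, whatever $\mu$ is, and to have a slope of order $h$ there.

**Theorem 1.** *Let $(\alpha,\mu)\in\Theta_\infty(a,K)$ and $h\le1$. Let $g$ be a weight, and put $J(g)=-\pi^{-1}\int(iu)^\gamma\log|u|\,g(iu)\,du$.*

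*(i) For $b$ close to $\alpha$, $M''(b)=O(h)$ and*

$$M'(b)=2\pi mhJ(g)/\alpha+O(h^2+h|b-\alpha|).$$

*The constants depend only on $a$, $K$ and the constant in Definition 2.*

*(ii) Suppose that $g$ is analytic on $\operatorname{Re}w\ge0$, with $|g(w)|\le C(1+|w|)^{-7}$ there. Then, with $w_\lambda=(\lambda/h)^{1/\gamma}$,*

$$J(g)=\int_0^\infty x^\gamma g(x)\,dx,\qquad M(\alpha)=\frac{2\pi}{\gamma}\int w_\lambda\,g(w_\lambda)\,\mu(d\lambda).$$

*(iii) For fixed $k$, the $g_n$ are weights with a common constant, and $J(g_n)\to\Gamma(1+\gamma)\hat k(1)$. If $g=g_n$ and $hR^\gamma\le a$, then $M(\alpha)=O(n^{-1/2-c})$.*

*Proof.* (i) We have $M(b)=\int(\varphi(z_b)-1)g(iu)\,du$, where

$$z_b=h\,e^{-i\operatorname{sgn}(u)\pi\alpha/2}|u|^{\alpha(2-b)/b},\qquad z_\alpha=-h(iu)^\gamma,\qquad\partial_bz_b=-2\alpha b^{-2}z_b\log|u|.$$

For $b$ close to $\alpha$ we have $|z_b|^2\le h^2(1+|u|)^5$. We may therefore differentiate twice under the integral, and $M''=O(h)$. Inserting $z\varphi'(z)=-mz+O(|z|^2)$ gives the formula for $M'(\alpha)$, and hence that for $M'(b)$.

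(ii) On the two half-axes $w=iu$ we have $\log|u|=\log w\mp i\pi/2$. Rotate both to the positive real axis. The logarithms cancel and leave the formula for $J(g)$. Next,

$$M(\alpha)=\int\mu(d\lambda)\,\frac1i\int_{i\mathbb R}\frac{hw^\gamma}{\lambda-hw^\gamma}\,g(w)\,dw.$$

The only pole in the right half-plane is $w_\lambda$, with residue $-w_\lambda g(w_\lambda)/\gamma$. Closing the contour to the right gives the result.

(iii) On $\operatorname{Re}w\ge0$ the function $g_\infty$ decays faster than any power. Since $|R\arcsin(iu/R)|\ge c\min(|u|,R)$, it follows that $|g_n(iu)|\le C(1+|u|)^{-7}$. Also $g_n\to g_\infty$ pointwise. Hence $J(g_n)\to J(g_\infty)$, which equals $\Gamma(1+\gamma)\hat k(1)$ by (ii).

The substitution $w=R\sin G$ gives

$$M(\alpha)=\frac Ri\int_{\operatorname{Re}G=0}\big[\varphi(-hR^\gamma\sin^\gamma G)-1\big]\,g_\infty(RG)\,\frac{\cos G\,dG}{(1+\sin G)^7}.$$

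Let $r_0=\min\operatorname{supp}k>1$, and choose $x_0<\pi/2$ with $r_0x_0>\pi/2$. The sine maps the strip $0\le\operatorname{Re}G\le x_0$ onto the closed region between the imaginary axis and a branch of hyperbola with vertex $\sin x_0<1$. This region is star-shaped about $0$, and $|1-w^\gamma|\ge c$ on it.

Since $hR^\gamma/\lambda\le1$ on the support of $\mu$, the bracket is analytic and bounded in the strip. We can thus move the contour to $\operatorname{Re}G=x_0$. There $|g_\infty(RG)|\le Cn^{-r_0x_0/\pi}$, and the claim follows. ∎

## 4 Asymptotic variance

The variance is computed by a Mellin transform. Put $\|V\|_*^2=\frac1{2\pi}\int|V(\frac12+iy)|^2dy$. Plancherel's formula reads

$$\int_0^\infty\psi(t)^2\alpha t^{-1-\alpha}dt=\Big\|\int_0^\infty\psi(t)\,\alpha t^{-1-\alpha\zeta}dt\Big\|_*^2.\tag{8}$$

Both the variance and the lower bound will be expressed through the function

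$$Q(\zeta)=(\gamma^\gamma\alpha^\alpha)^{1/2-\zeta}\,\frac{\Gamma(1+\gamma\zeta)\,\Gamma(1-\alpha+\alpha\zeta)}{\zeta\,\Gamma(\zeta)^2}.$$

It is analytic and has no zeros on $\operatorname{Re}\zeta\ge1/2$. Stirling's formula gives $|Q(\zeta)|\asymp|\zeta|^{1-\alpha}$ there. Formula (1) can be written as

$$v_n=\frac{\alpha^2\,Q(1)^2\,R^\gamma}{\Gamma(1+\gamma)^2\,n\,a\,m\,\Gamma(1-\alpha)}.\tag{9}$$

**Theorem 2.** *Use the weights $g_n$ with $k$ fixed, and let $h\to0$ and $b-\alpha\to0$. Then, on $\Theta_\infty(a,K)$,*

$$E\psi_b(X)^2=\frac{4\pi^2mh}{\Gamma(1-\alpha)}\big(\|Q\hat k\|_*^2+o(1)\big).$$

*Proof.* For uniformity it suffices to consider sequences along which $\alpha$ converges. From $|e^{ix}-1|\le2\min(1,|x|^b)$ we get $|\psi_b(t/\sigma)|\le C\min(1,t^b)$. Moreover $\psi_b(t/\sigma)$ tends to

$$\psi(t)=\int\big[\exp(it\operatorname{sgn}(u)|u|^{\gamma/\alpha})-1\big]g_\infty(iu)\,du.$$

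By (6) and dominated convergence, $\Gamma(1-\alpha)E\psi_b(X)^2/(mh)$ tends to the left side of (8).

Let $\operatorname{Re}\zeta=1/2$. We use the two formulas

$$\int_0^\infty(e^{it\omega}-1)t^{-1-\alpha\zeta}dt=\Gamma(-\alpha\zeta)(-i\omega)^{\alpha\zeta},$$

$$\int_0^\infty u^{\gamma\zeta}g_\infty(\pm iu)\,du=e^{\mp i\pi(1+\gamma\zeta)/2}\,\Gamma(1+\gamma\zeta)\,\hat k(\zeta),$$

the second of which follows by rotating the contour. Since $\alpha+\gamma=2$, Fubini's theorem gives

$$\int_0^\infty\psi(t)\,\alpha t^{-1-\alpha\zeta}dt=-2\alpha\,\Gamma(-\alpha\zeta)\,\Gamma(1+\gamma\zeta)\sin(\pi\zeta)\,\hat k(\zeta).$$

On this line $\bar\zeta=1-\zeta$. Hence $|\alpha\Gamma(-\alpha\zeta)|=|\Gamma(1-\alpha+\alpha\zeta)/\zeta|$ and $|\sin\pi\zeta|=\pi/|\Gamma(\zeta)|^2$. The right side therefore has modulus $2\pi|Q\hat k|$. ∎

The best choice of $k$ is an extremal problem in the Hardy space $H^2$ of the half-plane $\operatorname{Re}\zeta>1/2$.

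**Lemma 2.** *Let $U=Q$ or $U=1/Q$. Let $V$ range over the Laplace transforms of real functions in $C_c^\infty(0,\infty)$, with $V(1)\ne0$. Then*

$$\inf_V\frac{\|UV\|_*}{|U(1)V(1)|}=1.$$

*Proof.* For $W\in H^2$, Cauchy's formula and Cauchy–Schwarz give $|W(1)|\le\|W\|_*$, with equality for $W=1/\zeta$. Since $UV\in H^2$, it remains to approximate $1/\zeta$ in norm by such products.

Let $e_\varepsilon$ be the Laplace transform of a smooth probability density supported in $(\varepsilon,2\varepsilon)$, and put $V_\varepsilon=e_\varepsilon/(\zeta U)$. By dominated convergence, $UV_\varepsilon\to1/\zeta$ in norm as $\varepsilon\to0$.

By the Paley–Wiener theorem, $V_\varepsilon$ is the Laplace transform of a real function $v$ supported in $[\varepsilon,\infty)$, with $e^{-x/2}v(x)$ in every Sobolev space $W^{j,2}(\mathbb R)$. Smooth truncations of $e^{-x/2}v$ at infinity converge in $W^{1,2}$. This is enough, because $|U(\zeta)|\le C|\zeta|$. ∎

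## 5 Convergence

We begin with finite dimension.

**Theorem 3.** *Let $d\ge1$, and let $h_*$ be small enough, depending on $a,K,d$. Then, uniformly on $\Theta_d(a,K)$,*

$$E(\hat\alpha_d-\alpha)^2\le C\,n^{-1}(\log n)^{(2-\alpha-2/d)_+}.$$

*Proof.* Let $(\alpha',\mu')$ be the selected pair and $F'$ its distribution function. Since $|\alpha'-\alpha|\le3n^{-0.3}$, both $h=\sigma^\alpha$ and $\sigma^{\alpha'}$ are asymptotic to $h_*(\log n)^{-\kappa(\alpha)}$. We first prove a deterministic inequality between the two models.

Collect the numbers $(\lambda_j/\sigma^\alpha)^{1/(2-\alpha)}$ and $(\lambda_j'/\sigma^{\alpha'})^{1/(2-\alpha')}$ that do not exceed $\log n$. Call them $w_i$, and put

$$B(w)=\prod_i\frac{w_i-w}{w_i+w},\qquad g(w)=B(w)\,e^{-w}(1+w)^{-7}.$$

On $\operatorname{Re}w\ge0$ we have $|B|\le1$, so Theorem 1(ii) applies with an absolute constant. At each spectral point of either model, $wg(w)$ is zero or at most $1/n$ in modulus. Therefore

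$$\int\psi_\alpha\,dF=O(1/n),\qquad\int\psi_{\alpha'}\,dF'=O(1/n).\tag{10}$$

We claim that $\sum1/w_i\le Ch_*^{1/2}$. For $d=1$ this follows from the convergence of $\sum j^{-2/\gamma}$. For $d\ge2$, a retained index satisfies $aj^{2/d}\le h(\log n)^\gamma\le2(\log n)^{2/d}$. The first model thus contributes at most

$$Ch^{1/\gamma}\sum_{j\le C\log n}j^{-2/(d\gamma)}\le Ch^{1/\gamma}(\log n)^{1-2/(d\gamma)}\le Ch_*^{1/2},$$

and so does the second.

Now $|1-B(x)|\le2x\sum1/w_i$ for $x>0$. Hence $J(g)\ge c$ when $h_*$ is small. After reducing $h_*$ if necessary, Theorem 1(i) gives $M'\ge ch$ between $\alpha$ and $\alpha'$. With (10),

$$ch\,|\alpha'-\alpha|\le\Big|\int\psi_{\alpha'}\,d(F-F')\Big|+\frac Cn\le C\rho(F,F')+\frac Cn.$$

For the last step, substitute $|u|=\omega^\theta$ with $\theta=\alpha'/(2-\alpha')$, and note that $\theta\ge1/(2K)$ and $6\theta\ge2\tilde\alpha$.

By the choice of $F'$, we have $\rho(F,F')\le2\rho(F_n,F)+1/n$. Finally,

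$$E|e^{i\sigma\omega X}-1|^2=2\operatorname{Re}\big[1-\varphi((-i\sigma\omega)^\alpha)\big]\le Ch\omega^\alpha,$$

so Minkowski's inequality gives $E\rho(F_n,F)^2\le Ch/n$. Thus $E(\alpha'-\alpha)^2\le C/(nh)$. ∎

For an arbitrary spectrum we obtain the limit law.

**Theorem 4.** *One can choose $k$, as a function of $a$, $n$ and $\tilde\alpha$, so that for every $K$, uniformly on $\Theta_\infty(a,K)$,*

$$v_n^{-1/2}(\hat\alpha_\infty-\alpha)\Rightarrow N(0,1),\qquad v_n^{-1}E(\hat\alpha_\infty-\alpha)^2\to1.$$

*Proof.* First fix $k$, and let $\alpha$ range over a compact interval on which $\hat k(1)\ne0$. By Theorem 1,

$$M'(\alpha)\sim2\pi mh\,\Gamma(1+\gamma)\hat k(1)/\alpha,\qquad h\sim aR^{-\gamma}.$$

By Hoeffding's inequality, outside a negligible event, $|M_n-M|\le n^{-0.49}$ at $\tilde\alpha$ and at $\tilde\alpha+\delta$. Put $Z=M_n(\tilde\alpha)-M(\tilde\alpha)$. Theorem 1 and (7) give

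$$M_n(\tilde\alpha)=Z+M'(\alpha)(\tilde\alpha-\alpha)+O(n^{-1/2-c}),$$

$$\delta^{-1}\big[M_n(\tilde\alpha+\delta)-M_n(\tilde\alpha)\big]=M'(\alpha)\big(1+O(n^{-0.23})\big).$$

Consequently $\hat\alpha_\infty-\alpha=-Z/M'(\alpha)+O(n^{-1/2-c})$.

The variable $Z$ is a centered mean of bounded i.i.d. terms with variance of order $h$, and $nh\to\infty$. By the Berry–Esseen theorem it is uniformly asymptotically normal. Since $M(\tilde\alpha)^2=o(h)$, Theorem 2 and (9) give

$$\operatorname{Var}\frac{Z}{M'(\alpha)}\sim v_n\,e(\alpha,k),\qquad e(\alpha,k)=\frac{\|Q\hat k\|_*^2}{Q(1)^2\hat k(1)^2}.$$

In the variable $x=\gamma\log r$, the functions $\hat k$ are exactly the transforms of Lemma 2. Hence $\inf_ke(\alpha,k)=1$. Also $e(\alpha,k)$ is continuous in $\alpha$ where $\hat k(1)\ne0$.

Given $K$ and $\varepsilon$, cover $[1/K,1-1/K]$ by finitely many open intervals, on the closure of each of which some $k$ has $1\le e\le1+\varepsilon$. Select $k$ from an interval that contains $[\tilde\alpha-n^{-0.3},\tilde\alpha+n^{-0.3}]$. Letting $K\to\infty$ and $\varepsilon\to0$ slowly enough with $n$ completes the proof. ∎

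## 6 Mean square error and the optimality of the choice of $h$

In both theorems the mean square error is of order $1/(nh)$. We now show that no estimator can do better.

By (3), a law of order $\alpha_0$ is also a mixture of laws of a slightly larger order, but with a mixing density spread over the whole half-line. We shall move this density onto an admissible spectrum while changing the law very little.

We write $\alpha=\alpha_0+\eta$ with $\eta\downarrow0$, and $\beta=\alpha_0/\alpha$. Let $f_0=f_{\alpha_0,\mu}$ for a probability measure $\mu$, and put $\|D\|_0^2=\int D^2/f_0$. The density $p_{\alpha_0,\lambda}$ is positive and continuous, of order $t^{\alpha_0-1}$ at zero and $t^{-1-\alpha_0}$ at infinity. Hence $tf_0(t)\ge c\Lambda(t^{\alpha_0})$, and a change of variable gives

$$\|t^{-1}\Lambda(xt^\alpha)\|_0\le C(x^{\beta/2}+x^{-\beta/2}),\qquad x>0.\tag{11}$$

**Theorem 5.** *Let $d\ge1$, $\alpha_0\in(0,1)$ and $\eta=n^{-1/2}(\log n)^{\kappa(\alpha_0)/2}$. For large $n$ there are two models (2) on the cube $(0,\pi)^d$, of orders $\alpha_0$ and $\alpha_0+\eta$, such that every estimator of the order has mean square error at least $c\eta^2$ in one of them.*

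*The two models share a constant diagonal matrix $A$ with entries in $[1,2]$, which may depend on $n$. Their initial densities are $(1+o(1))\prod_i\frac12\sin x_i$, uniformly on the cube. In particular, they belong to $\Theta_d(a,K)$ when $a$ is small enough and $K$ is large enough.*

*Proof.* It suffices to make the $\chi^2$ divergence between the two exit laws $O(1/n)$. The divergence between the samples is then bounded, and the two-point bound applies ([20], Theorem 2.2).

For $d=1$ take $A=1$ and $u_0=\frac12\sin x$, so that the exit density is $p_{\alpha,1}$. By (3), this is a mixture of exponential laws whose log-rate has density $\sin(\pi\alpha)/[2\pi(\cosh\alpha z+\cos\pi\alpha)]$. The divergence between two such densities is $O(\eta^2)$, and mixing cannot increase it. From now on, $d\ge2$.

*Step 1: well separated eigenvalues.* For $A=\operatorname{diag}(s_i)$ the eigenfunctions are $\prod\sin(k_ix_i)$, with eigenvalues $\sum s_ik_i^2$. Let $L=(\varepsilon\log n)^{1/d}$, with $\varepsilon$ small, and consider the multi-indices with odd entries in $[L,2L]$.

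If $s$ is uniform on $[1,2]^d$, the eigenvalues of $k\ne k'$ are within $\tau$ of each other with probability at most $\tau/(L|k-k'|_\infty)$. The expected number of such pairs is at most $C\tau L^{2d-2}$. Take $\tau=c_0L^{2-d}$ with $c_0$ small, fix an $s$ for which this bound holds, and delete one member of each pair.

We obtain $\tau$-separated eigenvalues $\lambda_1<\dots<\lambda_N$, all of order $L^2$, with $N\asymp L^d$. Let $\lambda_0=\sum s_i$ be the ground eigenvalue. The first model starts from the ground state, so that

$$f_0=p_{\alpha_0,\lambda_0}=\int_0^\infty p_{\alpha,x}\,\nu(x)\,dx,\qquad\nu=\ell_\beta(\lambda_0,\cdot).$$

Inequality (11) is uniform in $\lambda_0\in[d,2d]$. From (3),

$$\nu(x)\le\frac{C\eta}{(x-\lambda_0)^2+\eta^2}\ \text{ on }[\lambda_0/2,2\lambda_0],\qquad\nu(x)\le C\eta\,\frac{\Lambda(x^\beta)}{x}\ \text{ elsewhere}.\tag{12}$$

*Step 2: interpolation.* Put $w_j=\lambda_j^{1/\gamma}$, $W=L^{2/\gamma}$, $T=N/W$ and $h=T^{-\gamma}$. Then $T\to\infty$, $h\asymp(\log n)^{-\kappa(\alpha_0)}$ and $h^\beta\sim h$. Define

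$$H(w)=(1+Tw)^7\prod_{j=0}^N\frac{w_j-w}{w_j+w}.$$

For $x=v^\gamma$ with $2/T\le v\le N$, the residue theorem gives

$$p_{\alpha,x}=\sum_{j=0}^Nc_j(x)\,p_{\alpha,\lambda_j}+D_x,\tag{13}$$

where

$$c_j(x)=\frac{H(v)}{H'(w_j)(v-w_j)},\qquad D_x=\frac{H(v)}{2\pi i}\int_{\operatorname{Re}w=1/T}\frac{p_{\alpha,w^\gamma}\,dw}{H(w)(v-w)}.$$

The contour can be closed because (5) gives $|tp_{\alpha,w^\gamma}(t)|\le C(T|w|)^3$ on $\operatorname{Re}w\ge1/T$. For all other $x$, we take $c_j(x)=0$ and $D_x=p_{\alpha,x}$ in (13).

*Step 3: the remainder.* On the line $w=(1+iu)/T$ we have $|v-w|\ge1/T$ and, by (5), $|tp_{\alpha,w^\gamma}(t)|\le C(1+|u|)^5\Lambda(ht^\alpha)$. We also have $|H(w)|\ge c(1+|u|)^7$, because $\sum1/w_j\le CT$. Hence (11) gives $\|D_x\|_0\le C|H(v)|h^{-1/2}$.

Each factor of the product with $j\ge1$ is at most $\exp(-c\min(v/W,W/v))$ in modulus. For $v\le N$, these factors together are at most $\exp(-c\min(Tv,W))$. Since $Tv\le CW^{2d}$, we get for every fixed $q$

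$$|H(v)|\le C_q\,(h/x)^q\min(1,|x-\lambda_0|),\qquad 2/T\le v\le N.$$

Let $D=\int D_x\nu(x)\,dx$. We bound $\int\|D_x\|_0\,\nu(x)\,dx$ by means of (5), (11) and (12).

- The range $v<2/T$ contributes $O(\eta h^{\beta/2})$.
- The range $v>N$ contributes $O(\eta N^{-\gamma\beta/2})=O(\eta h^{\beta/2})$.
- The interval $\lambda_0/2\le x\le2\lambda_0$ contributes $O(h^{q-1/2}\eta\log n)$.
- The rest contributes at most $C\eta h^{-1/2}\int_h^\infty(h/x)^qx^{\beta-1}dx$.

For large $q$ this proves $\|D\|_0\le C\eta\sqrt h\le Cn^{-1/2}$.

*Step 4: the second model.* The points $w_1,\dots,w_N$ are of order $W$ and are $cW/N$-separated. For $j\ge1$, therefore,

$$|H'(w_j)|\ge cW^{-1}(c/N)^{N-1}(j-1)!\,(N-j)!\ge e^{-CN}.$$

It follows that $|c_j(x)|\le e^{CN}\min(1,|x-\lambda_0|)$, with $C$ independent of $\varepsilon$. Put $c_j=\int c_j(x)\nu(x)\,dx$. For $\varepsilon$ small, (12) gives

$$|c_j|\le e^{CN}\eta\log n\le n^{-1/4},\qquad j\ge1.$$

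Integrating (13) gives $f_0-D=\sum_{j=0}^Nc_jp_{\alpha,\lambda_j}$. Thus $\sum c_j=1-\int D$, where $|\int D|\le\|D\|_0\to0$. Let $e_j$ be the eigenfunction attached to $\lambda_j$, and put

$$u_0=\Big(1-\int D\Big)^{-1}\sum_{j=0}^Nc_j\frac{e_j}{\int e_j}.$$

Since $|\sin kx|\le k\sin x$ and $\int_0^\pi\sin kx\,dx=2/k$ for odd $k$, this is a probability density of the announced form. At order $\alpha$ its exit density is $(f_0-D)/(1-\int D)$. The $\chi^2$ divergence of this density from $f_0$ is at most $\|D\|_0^2/(1-\int D)^2=O(1/n)$. ∎

Theorems 3 and 5 have a deterministic consequence.

**Corollary 1.** *If two elements of $\Theta_d(a,K)$, of orders $\alpha\le\alpha'$, have exit laws at Hellinger distance at most $\varepsilon\in(0,1/2]$, then*

$$\alpha'-\alpha\le C\varepsilon\,|\log\varepsilon|^{(1-\alpha/2-1/d)_+}.$$

*For each $\alpha$, the exponent cannot be lowered when $a$ is small enough and $K$ is large enough.*

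*Proof.* With $n=\lfloor\varepsilon^{-2}\rfloor$ observations, every estimator has mean square error at least $c(\alpha'-\alpha)^2$ in one of the two models. Compare this with Theorem 3. The pairs of Theorem 5 are at Hellinger distance $O(n^{-1/2})$, which proves sharpness. ∎

We turn to the exact constant. Here positive mixing measures suffice.

**Theorem 6.** *Let $\alpha_0\in(0,1)$ and let $\mu_0$ be a probability measure on $[a,\infty)$. Let $\mathcal U$ be any neighbourhood of $(\alpha_0,\mu_0)$ among such pairs, for the weak topology on measures. Then*

$$\liminf_{n\to\infty}\ \inf_{\hat\alpha}\ \sup_{(\alpha,\mu)\in\mathcal U}\ \frac{E(\hat\alpha-\alpha)^2}{v_n(\alpha,\mu)}\ge1.$$

*Proof.* Take $a<a_1<a_2$ close to $a$. The interior of $\mathcal U$ contains a pair $(\alpha_0,\mu_1)$ such that $\mu_1$ is carried by $[a_1,\infty)$ and dominates $c\lambda^{-2}d\lambda$ there. Below, $f_0$, $m$ and $v_n$ refer to this pair.

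Fix $\xi>0$ and let $\eta=\xi\sqrt{v_n}$. Then $f_0=\int p_{\alpha,x}\nu(x)\,dx$ with $\nu=\int\ell_\beta(\lambda,\cdot)\,\mu_1(d\lambda)$, and $\nu(x)dx\to\mu_1$ weakly. From (3),

$$\nu(x)=(1+o(1))\frac{\eta}{\alpha_0}x^{\beta-1}\big(m+O(x^\beta)\big)\ \text{ on }(0,a),\qquad\nu(x)\ge cx^{-2}\ \text{ on }[a_2,\infty).\tag{14}$$

For the second bound, integrate only over $x^\beta\le\lambda\le(1+\eta)x^\beta$, where $\ell_\beta(\lambda,x)\ge c/(\eta x)$.

*Step 1: emptying the interval $(0,a)$.* Put $\lambda(G)=a_2\sin^\gamma G$ and $\Pi(G)=e^{G^2}\cos G$. For real $r$ define the real function

$$P_r(t)=\frac1{2\pi i}\int_{\operatorname{Re}G=x_0}p_{\alpha,\lambda(G)}(t)\,\Pi(G)\,e^{rG}dG.$$

By (5) and the Gaussian decay of $\Pi$, the integral does not depend on $x_0\in(0,\pi/2]$.

For $G=\pi/2+iy$ we have $\lambda(G)=a_2\cosh^\gamma y$ and $|\Pi(G)|=e^{\pi^2/4-y^2}|\sinh y|$. Hence $P_r$ is a signed mixture of the $p_{\alpha,\lambda}$ over $\lambda\ge a_2$, with mixing density bounded by $Ce^{r\pi/2}\lambda^{-2}$.

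For $0<x<a$ put $G_x=\arcsin((x/a_2)^{1/\gamma})$, which stays away from $\pi/2$. Fourier inversion on the line $\operatorname{Re}G=G_x$ gives

$$p_{\alpha,x}=\Pi(G_x)^{-1}\int_{\mathbb R}P_r\,e^{-rG_x}dr.$$

This integral converges absolutely, as one sees by taking $x_0$ on either side of $G_x$.

Fix $0<r_0<r_1<1$ and a smooth real function $\chi$, not necessarily monotone, equal to $0$ on $(-\infty,r_0]$ and to $1$ on $[r_1,\infty)$. Put

$$D_x=\Pi(G_x)^{-1}\int P_r\,e^{-rG_x}\chi(r/R)\,dr,\qquad D=\int_0^aD_x\,\nu(x)\,dx.$$

Only $r\le r_1R$ contributes to $p_{\alpha,x}-D_x$. This difference is therefore a signed mixture over $[a_2,\infty)$ with density bounded by $Cn^{r_1/2}\lambda^{-2}$.

Since $\eta n^{r_1/2}\to0$, (14) shows that $f_0-D$ is a positive mixture of the $p_{\alpha,\lambda}$ over $[a,\infty)$. Its mixing measure differs from $\nu(x)dx$ by $o(1)$ in total variation. Thus

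$$f_\xi=\frac{f_0-D}{1-\int D}=f_{\alpha,\mu_n},$$

where $\mu_n$ is a probability measure on $[a,\infty)$ and $\mu_n\to\mu_1$ weakly. In particular $(\alpha,\mu_n)\in\mathcal U$ for large $n$, and $v_n(\alpha,\mu_n)\sim v_n$.

*Step 2: bounds on $D$.* Write $\chi(r)=\sum_{j\ge0}\chi_0(2^{-j}r)$ with $\chi_0(r)=\chi(r)-\chi(r/2)$. Split $D_x=\sum D_{x,j}$ and $D=\sum D_j$ accordingly. With $T=2^jR$ and $w=1+iu$, the choice $x_0=1/T$ gives

$$D_{x,j}=\frac1{2\pi\Pi(G_x)}\int_{\mathbb R}p_{\alpha,\lambda(w/T)}\,\Pi(w/T)\Big[\int\chi_0(r)e^{-rTG_x}e^{rw}dr\Big]du.\tag{15}$$

Integration by parts bounds the bracket by $Ce^{-cTG_x}(1+|u|)^{-7}$. We also have

$$\tan|\arg\sin(w/T)|\le|u|,\qquad c\le T|\sin(w/T)|\le(1+|u|)e^{|u|/T},\qquad|\Pi(w/T)|\le Ce^{-2|u|/T}.$$

Put $h_j=a_2T^{-\gamma}$. Then (5) gives $|tD_{x,j}(t)|\le Ce^{-cTG_x}\Lambda(h_jt^\alpha)$. Since $TG_x\ge(x/h_j)^{1/\gamma}$, (14) and (11) yield

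$$|tD_j(t)|\le C\eta h_j^\beta\Lambda(h_jt^\alpha),\qquad\|D_j\|_0\le C\eta h_j^{\beta/2}.\tag{16}$$

*Step 3: the scaling limit.* Let $\gamma_0=2-\alpha_0$, $h=a_2R^{-\gamma_0}$ and $\sigma=h^{1/\alpha_0}$. Then $h_0\sim h_0^\beta\sim\sigma^\alpha\sim h$, and (16) gives $\int|D|=O(\eta h)$.

Integrate (15) against $\nu$ and substitute $x=hx'$, so that $RG_x\to(x')^{1/\gamma_0}$. Use (14) and the identity $\int_0^\infty e^{-r(x')^{1/\gamma_0}}dx'=\Gamma(1+\gamma_0)r^{-\gamma_0}$. By dominated convergence, with the bounds of Step 2,

$$\frac{D_j(t/\sigma)}{\sigma\eta h}\to\frac m{\alpha_0}q_j(t),$$

where

$$q_j(t)=\frac{\Gamma(1+\gamma_0)}{2\pi i}\int_{\operatorname{Re}w=2^{-j}}p_{\alpha_0,w^{\gamma_0}}(t)\Big[\int r^{-\gamma_0}\chi_0(2^{-j}r)e^{rw}dr\Big]dw.$$

By (6), $f_0(t/\sigma)/(\sigma h)\to m\alpha_0t^{-1-\alpha_0}/\Gamma(1-\alpha_0)$. With $q=\sum q_j$, we conclude that

$$\frac{D(t/\sigma)}{\eta\sqrt{h\sigma f_0(t/\sigma)}}\ \longrightarrow\ \frac{\sqrt{m\Gamma(1-\alpha_0)}}{\alpha_0}\,\frac{q(t)}{\sqrt{\alpha_0t^{-1-\alpha_0}}}\qquad\text{in }L^2(dt).\tag{17}$$

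Indeed, for each $j$ the square of the corresponding term is dominated by $C_jt^{-1}\Lambda(t^{\alpha_0})$. By (16), the norms of the terms decrease geometrically in $j$, uniformly in $n$.

*Step 4: the information.* In this step $\alpha$, $\gamma$ and $Q$ take their values at $\alpha_0$. For $z\in C_c^\infty(0,\infty)$, $\operatorname{Re}s>0$ and $x>0$, Fourier inversion gives

$$\frac1{2\pi i}\int_{\operatorname{Re}w=x}w^{-s}\Big[\int z(r)e^{rw}dr\Big]dw=\frac1{\Gamma(s)}\int z(r)r^{s-1}dr.$$

Apply this with $s=\gamma(1-\zeta)$ and $\operatorname{Re}\zeta=1/2$, use (4), and sum over $j$. We obtain

$$\int_0^\infty q(t)\,t^{\alpha(1-\zeta)}dt=\frac{\Gamma(1+\gamma)\Gamma(2-\zeta)\Gamma(\zeta)}{\Gamma(1-\alpha+\alpha\zeta)\,\Gamma(\gamma(1-\zeta))}\cdot\frac{V(1-\zeta)}{\gamma\zeta},$$

where $V(\zeta)=\int\chi'(r)r^{\gamma(\zeta-1)}dr$. Since $\bar\zeta=1-\zeta$, the right side has modulus $\Gamma(1+\gamma)|V(\zeta)/Q(\zeta)|$.

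Apply (8) to $\psi=q/(\alpha t^{-1-\alpha})$. With (17) and (9), this gives

$$n\|D\|_0^2\to\xi^2I,\qquad I=\frac{a_2}{a}\,Q(1)^2\,\|V/Q\|_*^2.$$

In the variable $x=-\gamma\log r$, the function $V$ is an arbitrary transform of Lemma 2 with $V(1)=1$. We can therefore choose $a_2$ and $\chi$ so that $I$ is as close to $1$ as we wish.

*Step 5: the limit experiment.* Let $s_\xi=f_\xi/f_0-1$, which has mean zero under $f_0$. We have $\sqrt n\int D\to0$. So by (17), the function

$$\sqrt{nf_0(t/\sigma)/\sigma}\;s_\xi(t/\sigma)$$

converges in $L^2(dt)$ to $\xi$ times a fixed function of squared norm $I$. Its first factor tends to infinity for each $t$. Hence the Lindeberg condition $nE[s_\xi^2;|s_\xi|>\varepsilon]\to0$ holds under $f_0$. Expanding the logarithm gives

$$\sum_{i=1}^n\log\frac{f_\xi}{f_0}(X_i)=\xi Z_n-\tfrac12\xi^2I+o_P(1),\qquad Z_n\Rightarrow N(0,I).$$

The experiments indexed by $\xi>0$ thus converge to the Gaussian shift $N(\xi,1/I)$. By translation invariance, its minimax quadratic risk on a half-line is $1/I$. The Hájek–Le Cam theorem ([21]) states that the minimax risk of the limit experiment is an asymptotic lower bound. Since $\alpha=\alpha_0+\xi\sqrt{v_n}$, letting $I\to1$ proves the theorem. ∎

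## 7 The fractional derivative of unknown order

Fix $x>0$. We write the derivative in Riemann–Liouville form, and denote by $\Delta$ its sensitivity to the order:

$$F^{(b)}(x)=\frac1{\Gamma(1-b)}\int_0^x(x-t)^{-b}dF(t),\qquad\Delta(\alpha,\mu)=\partial_bF^{(b)}(x)\Big|_{b=\alpha}.$$

Differentiation inserts the factor $(\Gamma'/\Gamma)(1-\alpha)-\log(x-t)$ in the integral, so $\Delta>0$ at least for small $x$. When $\Delta\ne0$, the uncertainty about the order determines the whole asymptotic risk.

**Theorem 7.** *There is an estimator $\hat T$, depending only on $a$ and $x$, such that for every $K$, uniformly on $\Theta_\infty(a,K)$,*

$$E\big[\hat T-F^{(\alpha)}(x)-\Delta\cdot(\hat\alpha_\infty-\alpha)\big]^2=o(v_n).$$

*Hence $v_n^{-1/2}(\hat T-F^{(\alpha)}(x))\Rightarrow N(0,\Delta^2)$, with convergence of the second moment. Conversely, for $\mathcal U$ as in Theorem 6,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal U}\ v_n^{-1}E\big(T_n-F^{(\alpha)}(x)\big)^2\ge\Delta(\alpha_0,\mu_0)^2.$$

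*Proof.* By (3), each $p_{\alpha,\lambda}$ is a mixture of exponential densities. So $f$ is analytic on $\operatorname{Re}t>0$, with $|f(t)|\le K/\operatorname{Re}t$. Let $\hat f$ be the Legendre projection estimator of $f$ on $[x/4,2x]$, of degree $N=\lceil C\log n\rceil$. For a large absolute $C$, its bias is $O(1/n)$.

The orthonormal Legendre polynomials are uniformly bounded on the interior interval $[x/2,x]$. Rosenthal's inequality therefore gives $E|\hat f(t)-E\hat f(t)|^p\le C_p(N/n)^{p/2}$ there, for every $p\ge2$. Polynomials of degree $N$ satisfy Nikolskii's inequality $\|\cdot\|_\infty\le C_pN^{2/p}\|\cdot\|_p$. Since $\gamma\ge1+1/K$, for large $p$ we get

$$E\sup_{[x/2,x]}|\hat f-f|^2\le CN^{1+4/p}/n=o(v_n).$$

Define $\hat T=\hat T(\hat\alpha_\infty)$, where

$$\hat T(b)=\frac1{\Gamma(1-b)}\Big[\int_0^{x/2}(x-t)^{-b}dF_n(t)+\int_{x/2}^x(x-t)^{-b}\hat f(t)\,dt\Big],$$

extended to $b=1$ by continuity. Uniformly in $b\in[0,1]$,

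$$|\hat T(b)-F^{(b)}(x)|\le C\|F_n-F\|_\infty+C\sup_{[x/2,x]}|\hat f-f|,$$

and the right side is $o(\sqrt{v_n})$ in $L^2$.

An integration by parts on $[x/2,x]$ shows that $b\mapsto F^{(b)}(x)$ has a bounded second derivative on $[0,1]$. By Theorem 4, $(\hat\alpha_\infty-\alpha)^2/v_n$ is uniformly integrable, so $E(\hat\alpha_\infty-\alpha)^4=o(v_n)$. Taylor's formula now gives the first assertion.

For the converse, use the family $f_\xi$ of Theorem 6. By (16), $|D(t)|\le C\eta h\,t^{\alpha-1}$ and $\int|D|=O(\eta h)$. The target under $f_\xi$ therefore differs from the target under $f_0$ by $\eta\Delta(\alpha_0,\mu_1)+o(\eta)$. Step 5 gives the lower bound $\Delta(\alpha_0,\mu_1)^2/I$.

By (5), $\Delta(\alpha_0,\delta_\lambda)$ is bounded and continuous in $\lambda$. We may thus let $\mu_1\to\mu_0$ and $I\to1$. ∎

## 8 Conclusion

Under the bounds of Definition 1, not knowing the medium costs only a power of $\log n$ in the estimation of the order, and we have determined that power in every dimension. The parametric rate holds exactly when $\sum_jj^{-2/(d(2-\alpha))}$ converges, that is, when $d=1$. One Blaschke product then cancels the whole spectrum. For $d\ge2$ the loss already occurs on a cube with known coefficients, where only the initial density is uncertain.

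For a spectrum with only a known positive lower bound, the exact constants for $\alpha$ and $F^{(\alpha)}(x)$ come from two dual extremal problems in a Hardy space. We have not found the exact constant in finite dimension. Our estimators also use the a priori bounds, and choosing the smoothing parameter from the data remains to be studied.
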